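\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Stationarity and weak dependence of CHARME models without contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study CHARME models, which are mixtures of nonlinear AR-ARCH time series, with infinite memory. G\'omez Garc\'ia, Fadili and Chesneau proved that such a model is stationary, ergodic and $\tau$-weakly dependent when it is a contraction on average. We show that contraction is unnecessary when the noise is smooth and nondegenerate. It suffices to impose their inequality on the growth of the autoregressive and volatility functions, provided that the weight of lag $i$ is $O(i^{-\alpha})$ with $\alpha>3/2$. These functions may be discontinuous, and a first moment is enough. The exponent $3/2$ and our rate of loss of memory are optimal. For models based on neural networks, with more than two moments, we obtain the optimal rate $\tau(r)=O(r^{1/2-\alpha})$ whatever the Lipschitz constants. We also improve the moment condition and the dependence rate under the original hypotheses.
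\end{abstract}

\maketitle

\section{Introduction}

Nonlinear AR and ARCH models are usually shown to be stable in one of two ways. With finite memory and smooth noise, Markov chain theory only asks that large values be pulled back on average. With infinite memory, the standard argument asks that any two trajectories be pulled together. The second requirement is much stronger. For instance, it fails for $X_t=2\tanh(\sum_{i\ge1}i^{-2}X_{t-i})+\epsilon_t$, although the autoregressive function is bounded. In this paper we show that the first requirement is still enough with infinite memory, down to a critical rate of decay.

\subsection{The CHARME model}
Let $(E,\|\cdot\|)$ be a separable Banach space and $E^\infty$ the set of finitely supported sequences in $E$. The conditional heteroscedastic autoregressive mixture of experts with infinite memory, CHARME($\infty$), is
\begin{equation}\label{model}
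X_t=f_{R_t}(X_{t-1},X_{t-2},\ldots)+g_{R_t}(X_{t-1},X_{t-2},\ldots)\,\epsilon_t,\qquad t\in\ZZ .
\end{equation}
Here $f_k:E^\infty\to E$ and $g_k:E^\infty\to\RR$, $1\le k\le K$, are measurable. The sequences $(R_t)$ and $(\epsilon_t)$ are iid and independent of each other. We put $\pi_k=\PP(R_0=k)$ and $\xi_t=(R_t,\epsilon_t)$.

G\'omez Garc\'ia, Fadili and Chesneau \cite[Theorem~3.1]{GFC} assume
\begin{equation}\label{lip}
\|f_k(x)-f_k(y)\|\le\sum_i a_i^{(k)}\|x_i-y_i\|,\qquad
|g_k(x)-g_k(y)|\le\sum_i b_i^{(k)}\|x_i-y_i\|.
\end{equation}
With $A_k=\sum_i a_i^{(k)}$ and $B_k=\sum_i b_i^{(k)}$, they set $C(m)=2^{m-1}\sum_k\pi_k(A_k^m+B_k^m\E\|\epsilon_0\|^m)$. They obtain a $\tau$-weakly dependent stationary solution in $\LL^1$ if $C(1)<1$, and show that it lies in $\LL^m$ if $C(m)<1$. For coefficients of order $i^{-\alpha}$, their bound on $\tau(r)$ has order $(\log r/r)^{\alpha-1}$.

\subsection{Contributions}
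Our main result, Theorem~\ref{main}, removes the contraction for smooth nondegenerate noise in $\RR^d$ and $\alpha>3/2$. The coefficients entering $C(1)$ need only bound the growth of $f_k$ and $g_k$, not their increments. We obtain existence, uniqueness, moments, $\tau$-weak dependence, and absolute regularity with a rate. Under a second moment condition, arbitrary Lipschitz coefficients of order $i^{-\alpha}$ give $\tau(r)=O(r^{1-\alpha})$ and a central limit theorem. For neural networks, Theorem~\ref{nn} improves the rate to $r^{1/2-\alpha}$.

Theorem~\ref{contr} needs no regularity of the noise. It strengthens the moment and dependence statements of \cite{GFC} under the hypotheses of that paper.

Proposition~\ref{sharp} gives the limits of these results. In particular, we construct a model with small growth constant and Lipschitz coefficients $O(i^{-1.1})$ that has two stationary laws. So once contraction is dropped, summability of the coefficients is no longer enough.

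\subsection{Relation to prior work}
The theorem of \cite{GFC} rests on the contraction theorem of Doukhan and Wintenberger \cite{DW}. Its extensions to locally stationary models \cite{BDW} and to dependent inputs \cite{Tru} also assume contraction. Stockis, Franke and Tadjuidje Kamgaing \cite{SFT} treat CHARME models by a drift condition. They allow Markov regimes but need finite memory.

The exponent $3/2$ corresponds to the square summability condition of Johansson and \"Oberg \cite{JO} for chains on a finite alphabet. Berger, Hoffman and Sidoravicius \cite{BHS} showed that the exponent in that condition is sharp. Rates for such chains are given in \cite{BFG} for summable variations and in \cite{GT} for square summable ones. These works control the influence of the remote past uniformly. Such control is unavailable here: in the $\tanh$ example, one large value at any lag can reverse the sign of the drift. For related existence and uniqueness results in continuous time, see \cite{Bak}.

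We borrow the use of Hellinger estimates and block couplings from Johansson, \"Oberg and Pollicott \cite{JOP}. Blocks of doubling length, with a waiting time after each failure, appear in Hairer \cite{Hai}. Our main additions are Lemmas~\ref{merge} and~\ref{local}, which control the size of the unbounded trajectories along the coupling. Theorem~\ref{contr} is more elementary and uses the dependence measure of Wu \cite{Wu}.

\subsection{Paper organization}
Section~\ref{prelim} fixes notation. Section~\ref{results} states the general results, and Section~\ref{networks} treats neural networks. All proofs are in Section~\ref{proofs}.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|_m$ for the $\LL^m$-norm, and
\[
\br z=1+\|z\|,\qquad \delta(z,z')=(\br z+\br{z'})\one_{\{z\ne z'\}}\ \ge\ \|z-z'\|.
\]
The past at time $t$ is $\bX_t=(X_t,X_{t-1},\ldots)$, and $P_x$ is the law of $(X_t)_{t\ge1}$ generated by \eqref{model} from $\bX_0=x$. A \emph{stationary solution} is a stationary process $(X_t,\xi_t)$, on some probability space, that satisfies \eqref{model} with $\xi_t$ independent of $(X_s,\xi_s)_{s<t}$. Constants $C$ may change from line to line. They never depend on times or on initial pasts.

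\subsection{Weak dependence}
For a stationary process in $\LL^1$, the coefficient of Dedecker and Prieur \cite{DP} used in \cite{GFC} is
\[
\tau(r)=\sup_{J}\frac1{|J|}\,\E\sup_h\big|\E[h((X_j)_{j\in J})\mid\bX_0]-\E h((X_j)_{j\in J})\big|.
\]
Here $J$ runs over nonempty finite sets of integers $\ge r$, and $h$ over functions that are $1$-Lipschitz for the norm $\sum_j\|z_j\|$. The process is $\tau$-weakly dependent if $\tau(r)\to0$. If $(X_j^*)_{j\ge r}$ is a copy of $(X_j)_{j\ge r}$ independent of $\bX_0$, then
\begin{equation}\label{taucoup}
\tau(r)\le\sup_{j\ge r}\|X_j-X_j^*\|_1 .
\end{equation}

Let $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$. For laws of sequences, $\|\mu-\mu'\|_{>r}$ is this distance restricted to the coordinates of index $>r$. The coefficient of absolute regularity is $\beta(r)=\E\|\PP(X\in\cdot\mid\bX_0)-\PP(X\in\cdot)\|_{>r-1}$. If $\beta(r)\to0$, the process is mixing, hence ergodic, and its remote past is trivial.

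\subsection{Couplings}
For laws $\mu,\mu'$ with densities $p,p'$, the affinity is $\mathcal A=\int\sqrt{pp'}$, and the Hellinger distance $H$ is given by $H^2=2(1-\mathcal A)$. Recall that $\|\mu-\mu'\|\le\min(H,1-\mathcal A^2/2)$. If $(\zeta,\zeta')$ is a maximal coupling and $F\ge0$, then
\begin{equation}\label{weighted}
\E[F(\zeta);\,\zeta\ne\zeta']=\int F\,(p-p')_+\le 2H(\mu,\mu')\,\|F(\zeta)\|_2,
\end{equation}
because $(p-p')_+\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$.

We build couplings $(X,Y)$ of $P_x$ and $P_y$ block by block. Given the joint history, we choose the length of the next block and a coupling of its two conditional laws. These laws will have jointly measurable densities, so maximal couplings can be chosen measurably. Given the joint history at the end $t$ of a block, the futures of $X$ and $Y$ have laws $P_{\bX_t}$ and $P_{\bY_t}$.

\section{Ergodicity and Stationarity of CHARME models}\label{results}

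Put $\omega(x,y)=\max_k\{\|f_k(x)-f_k(y)\|+|g_k(x)-g_k(y)|\}$. In the following assumptions, $\alpha>1$ and $M$ is an \emph{arbitrary} finite constant.
\begin{enumerate}[label=(\textbf{A.\arabic*})]
\item\label{A1} There are nonnegative sequences with finite sums $A_k$ and $B_k$ such that
\[
\|f_k(x)\|\le M+\sum_ia_i^{(k)}\|x_i\|,\qquad |g_k(x)|\le M+\sum_ib_i^{(k)}\|x_i\|.
\]
\item\label{A2} $E=\RR^d$, $\inf_{k,x}g_k(x)>0$, and $\epsilon_0$ has a positive $C^1$ density $p$ with finite Fisher information for location and scale:
\[
\int\frac{\|\nabla p(z)\|^2+(z\cdot\nabla p(z))^2}{p(z)}\,dz<\infty .
\]
\item\label{A3} For every $n\ge1$, if $x_i=y_i$ for all $i<n$, then $\omega(x,y)\le M\sum_{i\ge n}i^{-\alpha}(\br{x_i}+\br{y_i})$.
\item\label{A4} For all $x,y$, we have $\omega(x,y)\le M\sum_{i\ge1}i^{-\alpha}\delta(x_i,y_i)$.
\end{enumerate}
Lipschitz coefficients $O(i^{-\alpha})$ imply \ref{A4}, and \ref{A4} implies \ref{A3}. Neither assumption requires continuity. Under \ref{A3}, limits along truncations extend $f_k$ and $g_k$, with all their bounds, to
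\[
\mathbb X=\Big\{x:\sum_ii^{-\alpha}\|x_i\|<\infty\Big\}.
\]
Define
\[
\rho_m=\Big(\sum_k\pi_k\,\E(A_k+B_k\|\epsilon_0\|)^m\Big)^{1/m}.
\]
The condition $\rho_m<1$ is always understood to include $\epsilon_0\in\LL^m$. Condition \eqref{lip} implies \ref{A1} with the same coefficients, and then $\rho_1=C(1)$ and $\rho_m^m\le C(m)$.

\begin{theo}\label{main}
Assume \ref{A1}--\ref{A3} with $\alpha>3/2$ and $\rho_1<1$.
\begin{enumerate}[label=(\roman*)]
\item Model \eqref{model} has a stationary solution in $\LL^1$, and its law is unique. It is ergodic and $\tau$-weakly dependent, and $\beta(r)\le Cr^{3/2-\alpha}$. For all $x,y\in\mathbb X$ and $r\ge1$,
\begin{equation}\label{tv}
\|P_x-P_y\|_{>r}\le C\sum_{i\ge1}(r+i)^{1/2-\alpha}(\br{x_i}+\br{y_i}).
\end{equation}
\item If $\rho_m<1$ for some $m>1$, the solution belongs to $\LL^m$.
\item If \ref{A4} holds and $\rho_2<1$, then $\tau(r)\le Cr^{1-\alpha}$. Moreover, for every measurable $h$ with $|h(z)|\le C\br z$, the covariances of $(h(X_t))$ are absolutely summable, with sum $\sigma_h^2$, and
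\[
n^{-1/2}\sum_{t=1}^n\big(h(X_t)-\E h(X_0)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma_h^2).
\]
\end{enumerate}
\end{theo}

The next result keeps the contraction and allows any noise.

\begin{theo}\label{contr}
Assume \eqref{lip} and $C(1)<1$, and let $X$ be the solution of \cite[Theorem~3.1]{GFC}.
\begin{enumerate}[label=(\roman*)]
\item If $\rho_m<1$, then $X_0\in\LL^m$.
\item If $a_i^{(k)}+b_i^{(k)}=O(i^{-\alpha})$ with $\alpha>1$, then $\tau(r)\le Cr^{1-\alpha}$. If in addition $E$ is a Hilbert space and $\rho_m<1$ for some $m\in(1,2]$, then $\tau(r)\le Cr^{1/m-\alpha}$.
\end{enumerate}
\end{theo}

\begin{prop}\label{sharp}
Each of the following occurs for a model with $g_k\equiv1$ that satisfies \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item Given $m\ge1$ and any $(\pi_k,A_k)$ with $\sum_k\pi_kA_k^m\ge1$, there is no stationary solution in $\LL^m$.
\item Given $\alpha>1$, the model is linear, Gaussian and contractive with coefficients $O(i^{-\alpha})$. For some $c>0$ and two bounded pasts $x,y$,
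\[
\tau(r)\ge cr^{1/2-\alpha},\qquad \|P_x-P_y\|_{>r}\ge c\min(1,r^{3/2-\alpha}).
\]
\item Given $\alpha\in(1,3/2)$, \ref{A3} holds, $\rho_1=0$, and there are two stationary laws in $\LL^1$.
\item The Lipschitz coefficients are $O(i^{-1.1})$, \ref{A1} holds with $\rho_1<1$, and there are two stationary laws in $\LL^1$.
\end{enumerate}
\end{prop}

\begin{rem}\
\begin{enumerate}
\item Gaussian and Student innovations satisfy \ref{A2}. Some condition of this kind is needed: $X_t=2\tanh(X_{t-1})+\epsilon_t$ has two stationary laws when the noise has small support around $0$.
\item Theorem~\ref{main} does not assert that $X_t$ is a function of $(\xi_s)_{s\le t}$, as it is under contraction.
\item Part (iii) of the proposition is a direct transfer of \cite{BHS}, and its autoregressive function is discontinuous. We do not decide uniqueness at $\alpha=3/2$, nor for Lipschitz models with $1.1<\alpha<3/2$.
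\end{enumerate}
\end{rem}

\section{CHARME models with Neural Networks}\label{networks}

Suppose that $f_k$ and $g_k$ are feedforward networks with a Lipschitz activation. After stacking their first layers, we can write
\begin{equation}\label{net}
f_k(x)=\tilde f_k\Big(\sum_iW_ix_i\Big),\qquad g_k(x)=\tilde g_k\Big(\sum_iW_ix_i\Big),
\end{equation}
where the $W_i$ are matrices of a fixed size and $\tilde f_k,\tilde g_k$ are Lipschitz.

\begin{theo}\label{nn}
Assume \eqref{net} with $\|W_i\|=O(i^{-\alpha})$ and $\alpha>3/2$. Assume also \ref{A1}, \ref{A2}, and $\rho_m<1$ for some $m>2$. Then all conclusions of Theorem~\ref{main} hold, and $\tau(r)\le Cr^{1/2-\alpha}$.
\end{theo}

This rate is optimal by Proposition~\ref{sharp}(ii). If the activation is bounded, as are the sigmoid and $\tanh$, then $\rho_m=0$ whenever $\epsilon_0\in\LL^m$. The weights may then be arbitrarily large. In particular, the estimation of the Lipschitz constant of the network, which is the practical obstacle discussed in \cite[Remark~6.1]{GFC}, is no longer needed.

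\section{Proofs}\label{proofs}

We often use the inequality
\begin{equation}\label{conv}
\sum_{s=1}^{n-1}s^{-p}(n-s)^{-q}\le Cn^{-q}\qquad(p>1,\ 0\le q\le p).
\end{equation}
It is clear for the terms with $s\le n/2$. Each remaining term is at most $s^{-q}(n-s)^{-p}$.

\subsection{Moment estimates}
Put $\ell_i=a_i^{(R_0)}+b_i^{(R_0)}\|\epsilon_0\|$, so that $\rho_m=\|\sum_i\ell_i\|_m$.

\begin{lem}\label{green}
Suppose that $\rho_m<1$ and $\|\ell_i\|_m=O(i^{-\alpha})$. Let $G_0=1$ and $G_n=\|\sum_{i=1}^n\ell_iG_{n-i}\|_m$. Then $G_n\le C(n+1)^{-\alpha}$. If nonnegative numbers satisfy $e_t\le h_t+\|\sum_{i<t}\ell_ie_{t-i}\|_m$ for $t\ge1$, then $e_t\le\sum_{s=1}^tG_{t-s}h_s$.
\end{lem}

\begin{proof}
Choose $\theta\in(0,1)$ with $\rho'=\rho_m\theta^{-\alpha}<1$, and let $S_n=\sum_{j<n}G_j$. Separating the terms with $n-i<\theta n$ gives
\[
G_n\le\rho_m\max_{\theta n\le j<n}G_j+C_0n^{-\alpha}S_n ,
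\]
where an empty maximum is zero. By induction, $G_n\le C_0(1-\rho')^{-1}n^{-\alpha}S_n$ for $n\ge1$. Thus $S_{n+1}\le(1+Cn^{-\alpha})S_n$, so $(S_n)$ is bounded. This proves the first claim. The second follows by induction and the triangle inequality.
\end{proof}

For $x\in\mathbb X$, let $V_n(x)=\sum_{i\ge1}(n+i-1)^{-\alpha}\br{x_i}$.

\begin{lem}\label{moment}
Assume \ref{A1}, \ref{A3} and $\rho_m<1$. Then the coefficients in \ref{A1} can be chosen $O(i^{-\alpha})$ with $\rho_m<1$. Under $P_x$, we have $\|\br{X_t}\|_m\le C(1+V_t(x))$.
\end{lem}

\begin{proof}
Compare $x$ with $(x_1,\ldots,x_{n-1},0,\ldots)$ by \ref{A3}. After enlarging the constant term in \ref{A1}, we may replace all coefficients of index $i\ge n$ by $Mi^{-\alpha}$. This increases $\rho_m$ by at most $Cn^{1-\alpha}$, so we fix $n$ large.

Let $e_t=\|X_t\|_m$. Since $\xi_t$ is independent of the past, Minkowski's inequality applied conditionally on $\xi_t$ gives
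\[
e_t\le C(1+V_t(x))+\Big\|\sum_{i<t}\ell_ie_{t-i}\Big\|_m .
\]
Now apply Lemma~\ref{green} and \eqref{conv}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(i) and (ii)}
We write $(w,x)$ for the past obtained by placing a finite string $w$ in front of $x$. Let
\[
D(x,y)^2=\sum_{j\ge0}\ \sup_{w\in E^j}\omega\big((w,x),(w,y)\big)^2 .
\]

\begin{lem}\label{hell}
Under \ref{A2}, $H(P_x,P_y)\le CD(x,y)$. For every $L$ there is $\eta>0$ such that $D(x,y)\le L$ implies $\|P_x-P_y\|\le1-\eta$.
\end{lem}

\begin{proof}
The square root of the density of $u+s\epsilon_0$ is $s^{-d/2}\sqrt{p((z-u)/s)}$. By \ref{A2}, its derivatives in $u$ and $s$ have $L^2(dz)$-norm at most $C/s$. Let $s,s'\ge\inf_{k,x}g_k(x)$ and $\|u-u'\|+|s-s'|\le\omega$. Integrating along a segment shows that the affinity of $u+s\epsilon_0$ and $u'+s'\epsilon_0$ is at least $1-C\omega^2$.

This affinity is a positive continuous function of $((u'-u)/s,\,s'/s)$, which stays in a compact subset of $\RR^d\times(0,\infty)$ when $\omega\le L$. So it is also at least $\exp(-C_L\omega^2)$ when $\omega\le L$. Affinity is jointly concave, so both bounds pass to the mixture over regimes.

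Now integrate the coordinates one at a time, starting with the last. The laws of the first $n$ coordinates under $P_x$ and $P_y$ have affinity at least $1-CD(x,y)^2$, and at least $\exp(-C_LL^2)$ if $D(x,y)\le L$. Let $n\to\infty$.
\end{proof}

Fix $\gamma\in(1,\alpha-1/2]$ and set
\[
\Delta_n(x,y)=\sum_{i\ge1}(n+i-1)^{-\gamma}\delta_i .
\]
We use this notation in two ways. Under \ref{A3} we take $\delta_i=\br{x_i}+\br{y_i}$. Under \ref{A4} we may instead take $\delta_i=\delta(x_i,y_i)$. Since $\sum_{j\ge0}(j+n)^{-2\alpha}\le Cn^{-2\gamma}$, Minkowski's inequality gives in both cases
\begin{equation}\label{D}
D\big((w,z,x),(w,z',y)\big)\le C\Big(\sum_{i=1}^t(l+i)^{-\gamma}(\br{z_i}+\br{z_i'})+\Delta_{l+t+1}(x,y)\Big)
\end{equation}
for all $l,t\ge0$, $w\in E^l$ and $z,z'\in E^t$. The next lemma holds with either choice.

\begin{lem}\label{merge}
For all $L\ge1$ and $\varepsilon>0$ there are $\kappa\in(0,1]$ and $n_0$ with the following property. If $n\ge n_0$,
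\[
\Delta_n(x,y)\le\kappa\quad\text{and}\quad V_s(x)+V_s(y)\le L+\kappa(n/s)^\gamma\ \text{ for all }s\ge1,
\]
then $\|P_x-P_y\|_{>2n}\le\varepsilon$.
\end{lem}

\begin{proof}
For $t\ge n$ and $l\ge0$, put
\[
\Theta_{t,l}=\kappa+\sum_{s=1}^t(l+t-s+1)^{-\gamma}(\br{X_s}+\br{Y_s}).
\]
Under any coupling, Lemma~\ref{moment} and \eqref{conv} give
\begin{equation}\label{theta}
\E\Theta_{t,l}\le C_1\big((1+l)^{1-\gamma}+\kappa\big),
\end{equation}
where $C_1$ depends on $L$ but not on $\kappa$ or $n$.

Let $q\le n$ be a positive integer, $l=\lfloor n/q\rfloor$ and $t_j=n+jl$. Run the two processes independently up to time $n$. Then use a maximal coupling on each block $(t_j,t_{j+1}]$, $0\le j<q$. A block succeeds if the processes agree throughout it.

Call $j$ good if $\Theta_{t_j,0}\le12C_1/\varepsilon$. By \eqref{theta}, each index is bad with probability at most $\varepsilon/6$. Hence more than half of them are bad with probability at most $\varepsilon/3$. By \eqref{D} and Lemma~\ref{hell}, a block with good index succeeds with conditional probability at least some $\eta>0$, which does not depend on $q$, $n$ or $\kappa$. So the probability that no block succeeds is at most $\varepsilon/3+(1-\eta)^{q/2}$.

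If block $j$ succeeds, then by \eqref{D} and Lemma~\ref{hell} the laws of the two futures after $t_{j+1}\le2n$ are within $C\Theta_{t_j,l}$ in total variation. Decomposing according to the first success, we get
\[
\|P_x-P_y\|_{>2n}\le\varepsilon/3+(1-\eta)^{q/2}+CC_1q\big((1+l)^{1-\gamma}+\kappa\big).
\]
Choose first $q$, and then $n_0$ and $\kappa$.
\end{proof}

\emph{Loss of memory.} Take $\gamma=\alpha-1/2$ and $U_n(x)=\sum_i(n+i-1)^{-\gamma}\br{x_i}$. Write $u_n=U_n(x)+U_n(y)$, which is the first version of $\Delta_n(x,y)$. We may assume that it is finite. Since $V_s\le U_s\le\max(1,(n/s)^\gamma)U_n$, Lemma~\ref{merge} with $L=1$ applies whenever $u_n\le\kappa$. With $\varepsilon=4^{-\gamma}/2$, it follows that for all pasts and all $n\ge n_0$,
\begin{equation}\label{rough}
\|P_x-P_y\|_{>2n}\le\varepsilon+\kappa^{-1}(U_n(x)+U_n(y)).
\end{equation}
Lemma~\ref{moment}, \eqref{conv} and the bound $n^{1-\gamma}\le CU_n(x)$ also give, for every $t$,
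\begin{equation}\label{EU}
\E_xU_n(\bX_t)=U_{n+t}(x)+\sum_{s=1}^t(n+t-s)^{-\gamma}\E_x\br{X_s}\le CU_n(x).
\end{equation}

Let $\lambda_n=\|P_x-P_y\|_{>n}$. Couple the first $2n$ coordinates so that they agree on $(n,2n]$ with probability at least $1-\lambda_n$. We have
\[
\lambda_{4n}\le\E\|P_{\bX_{2n}}-P_{\bY_{2n}}\|_{>2n}.
\]
On the event of agreement, the integrand is at most $C(U_n(\bX_n)+U_n(\bY_n))$, by \eqref{D} and Lemma~\ref{hell}. Off this event we use \eqref{rough}. By \eqref{EU},
\[
\lambda_{4n}\le\varepsilon\lambda_n+Cu_n\qquad(n\ge n_0).
\]
As $u_n\le4^\gamma u_{4n}$, we get $\lambda_{4n}/u_{4n}\le\frac12\lambda_n/u_n+C$. Also $\lambda_n/u_n\le n_0^\gamma$ for $n\le n_0$. Hence $\lambda_n\le Cu_n$ along $n=4^jn_0$, and then for all $n$ by monotonicity. This is \eqref{tv}.

\emph{Existence and moments.} Let $\nu_n$ be the law on $E^\ZZ$ of the process that vanishes up to time $-n$ and then follows \eqref{model}. By Lemma~\ref{moment}, its coordinates are bounded in $\LL^m$, uniformly in $n$, whenever $\rho_m<1$. For $n'>n>j$, conditioning at time $-n$ and using \eqref{tv} gives
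\[
\|\nu_n-\nu_{n'}\|_{>-j}\le C(n-j)^{1-\gamma}.
\]
So $\nu_n$ converges in total variation on every half-line $(-j,\infty)$. The limits are consistent and define a law $\nu$. It is shift invariant, because the shift maps $\nu_n$ to $\nu_{n+1}$. It inherits the moment bounds, which gives (ii) once we know that $\nu$ is the law of a solution.

For bounded measurable $h$, let $Qh(x)=\E_xh(X_1)$. Truncating $\bX_0$ after $j$ coordinates changes $Qh(\bX_0)$ by $O(j^{1-\alpha})$ in $\LL^1(\nu)$ and, uniformly in $n$, in $\LL^1(\nu_n)$. This follows from \ref{A3} and the one-step estimate in the proof of Lemma~\ref{hell}. Hence the identity $\E[\phi\,h(X_1)]=\E[\phi\,Qh(\bX_0)]$ passes from $\nu_n$ to $\nu$, for every bounded function $\phi$ of finitely many coordinates of $\bX_0$. Thus $\nu$ has the transition kernel of \eqref{model}.

Given $X\sim\nu$, draw the $\xi_t$ independently, each from the conditional law of $(R,\epsilon)$ given $f_R(\bX_{t-1})+g_R(\bX_{t-1})\epsilon=X_t$. The law of $(\xi_s)_{s<t}$ given $X$ depends only on $\bX_{t-1}$. So $\xi_t$ has the prescribed law and is independent of $(X_s,\xi_s)_{s<t}$, and we have a stationary solution.

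\emph{Uniqueness and dependence.} Integrate \eqref{tv} over the pasts of two stationary solutions in $\LL^1$. Their laws on $(r,\infty)$ are within $Cr^{3/2-\alpha}$ of each other. By stationarity this distance does not depend on $r$, so the laws coincide. The same integration gives $\beta(r)\le Cr^{3/2-\alpha}$, and hence ergodicity.

Finally, a maximal coupling given $\bX_0$ yields a copy of $(X_j)_{j\ge r}$ that is independent of $\bX_0$ and differs from the original with probability $\beta(r)$. By \eqref{taucoup},
\[
\tau(r)\le2L\beta(r)+2\E[\|X_0\|;\|X_0\|>L]
\]
for every $L$. So $\tau(r)\to0$. \qed

\subsection{Proof of Theorem~\ref{main}(iii)}
We now assume \ref{A4} and $\rho_2<1$, and use the second version of $\Delta_n$. Fix $\gamma\in(1,\alpha-1/2]$ and $L\ge1$. Call $(x,y)$ a \emph{$Z$-pair} if
\[
\sum_i\delta(x_i,y_i)\le Z\quad\text{and}\quad V_n(x)+V_n(y)\le L+Zn^{-\gamma}\ \text{ for all }n\ge1 .
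\]
The next lemma replaces contraction. It says that a local change of the past has a summable effect on the future.

\begin{lem}\label{local}
There is $C$ such that, for every $Z\ge1$ and every $Z$-pair $(x,y)$, some coupling of $P_x$ and $P_y$ satisfies $\E\delta(X_j,Y_j)\le CZj^{-\gamma}$ for all $j\ge1$.
\end{lem}

\begin{proof}
Put $Z_t=Z+\sum_{s=1}^t(\br{X_s}+\br{Y_s})$. Under any coupling, $(\bX_t,\bY_t)$ is a $Z_t$-pair, and Lemma~\ref{moment} gives
\begin{equation}\label{size}
\|\br{X_s}\|_2+\|\br{Y_s}\|_2\le C(1+Zs^{-\gamma}),\qquad\|Z_t\|_2\le C(Z+t).
\end{equation}
Let $\varepsilon>0$, and take $\kappa,n_0$ from Lemma~\ref{merge}. We are free to decrease $\kappa$. Put $N=\lceil(Z/\kappa)^{1/\gamma}\rceil$. It suffices to treat $Z\ge Z_*$ for a large constant $Z_*$. Since $\gamma>1$, we may then assume $n_0\le N\le Z$.

\emph{Step 1: the coupling.} By Lemma~\ref{merge}, we can couple the block $[1,4N]$ so that the processes agree on $(2N,4N]$ with probability at least $1-\varepsilon$. This block fails if they do not. Next use maximal couplings on the blocks $(n,2n]$, for $n=4N,8N,16N,\ldots$. Such a block fails if it contains a disagreement. Let $T\le\infty$ be the end of the first block that fails. At time $T$, restart the whole construction from $(\bX_T,\bY_T)$, with $Z_T$ in place of $Z$.

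\emph{Step 2: the cost of a failure.} Let $n\in\{4N,8N,\ldots\}$. On $\{T>n\}$ the processes agree on $(2N,n]$. By \eqref{D} and Lemma~\ref{hell}, the conditional laws of the next block are then at Hellinger distance at most $Cn^{-\gamma}Z_{2N}$.

Let $F\ge0$ be a function of the path $X$ alone. On $\{T>n\}$, its conditional mean given the joint history at time $2n$ depends only on $X_1,\ldots,X_{2n}$. Apply \eqref{weighted} to this conditional mean, given the history at time $n$, and then use the Cauchy--Schwarz inequality. As $\|Z_{2N}\|_2\le CZ$, we obtain
\begin{equation}\label{fail}
\E[F;\,T=2n]\le CZn^{-\gamma}\|F\|_2 .
\end{equation}
The same holds for functions of $Y$ alone. Together with \eqref{size}, this gives
\begin{align*}
\E[Z_T;\,T<\infty]&\le\sqrt\varepsilon\,\|Z_{4N}\|_2+C\sum_{n=4N,8N,\ldots}Zn^{-\gamma}(Z+n)\\
&\le C_2Z(\sqrt\varepsilon+\kappa+N^{1-\gamma}),
\end{align*}
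where $C_2$ does not depend on $\varepsilon$, $\kappa$ or $Z_*$. Choose these three constants, in this order, so that
\begin{equation}\label{half}
\E[Z_T;\,T<\infty]\le2^{-\gamma-1}Z\qquad\text{for all }Z\ge Z_* .
\end{equation}

\emph{Step 3: induction.} We prove $\E\delta(X_j,Y_j)\le C_*Zj^{-\gamma}$ by induction on $j$, for all $Z$-pairs with $Z\ge Z_*$ at once. If $j\le8N$, then $j^\gamma\le16^\gamma Z/\kappa$, so the claim follows from \eqref{size} for $C_*$ large.

Let $j>8N$. If $T\ge2j$, then $X_j=Y_j$. The event $\{j/2<T<2j\}$ involves at most two values $T=2n$, each with $n>j/4$. By \eqref{fail} and \eqref{size}, it contributes at most $C_3Zj^{-\gamma}$, where $C_3$ does not depend on $C_*$. By the induction hypothesis and \eqref{half}, the event $\{T\le j/2\}$ contributes at most
\[
C_*(j/2)^{-\gamma}\,\E[Z_T;\,T<\infty]\le\tfrac12C_*Zj^{-\gamma}.
\]
Taking $C_*\ge2C_3$ closes the induction.
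\end{proof}

\begin{lem}\label{gamma}
Suppose that $\rho_m<1$ with $m\ge2$ and $2\gamma<m(\alpha-1/2)$. There is $L_0\ge1$ such that the function $\Gamma(x)=\sup_nn^\gamma(V_n(x)-L_0)_+$ satisfies $\Gamma(\bX_0)\in\LL^2$ for the stationary solution.
\end{lem}

\begin{proof}
Choose the growth coefficients as in Lemma~\ref{moment}. The variables $\zeta_t=\br{X_t}-\E[\br{X_t}\mid\bX_{t-1}]$ are stationary martingale differences in $\LL^m$, and
\[
\br{X_t}\le C+\sum_i(\E\ell_i)\br{X_{t-i}}+\zeta_t .
\]
Iterate this inequality. The remainder tends to $0$ in $\LL^1$ because $\rho_1<1$. We get $\br{X_t}\le C+\sum_{j\ge0}G_j\zeta_{t-j}$, where $G$ is the sequence of Lemma~\ref{green} for the $\LL^1$-norm. By \eqref{conv}, for a suitable $L_0$,
\[
V_n(\bX_0)\le L_0-1+\Sigma_n,\qquad\Sigma_n=\sum_{j\ge0}w_{n,j}\zeta_{-j},\qquad0\le w_{n,j}\le C(n+j)^{-\alpha}.
\]
Burkholder's inequality gives $\|\Sigma_n\|_m\le Cn^{1/2-\alpha}$. Now $V_n$ decreases in $n$, and $(v-1)_+^2\le|v|^m$. Therefore
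\[
\E\Gamma(\bX_0)^2\le C\sum_{j\ge0}2^{2\gamma j}\,\E|\Sigma_{2^j}|^m<\infty.\qedhere
\]
\end{proof}

\emph{The coefficient $\tau$.} Let $\gamma$ and $m$ be as in Lemma~\ref{gamma}, and take $L=4L_0$. Let $X$ be the stationary solution, $x=\bX_0$, and $y$ a copy of $x$ independent of $X$. We pass from $P_y$ to $P_x$ one transition at a time.

For $s\ge1$, put $\tilde\bX_{s-1}=(X_{s-1},\ldots,X_1,y)$. Let $H_s$ be the Hellinger distance between the one-step laws from $\bX_{s-1}$ and from $\tilde\bX_{s-1}$. Given $(\bX_{s-1},y)$, let $X_s'$ have the second law and be maximally coupled with $X_s$. Since $V_n(\tilde\bX_{s-1})\le V_n(\bX_{s-1})+V_n(y)$, the pasts $(X_s,\tilde\bX_{s-1})$ and $(X_s',\tilde\bX_{s-1})$ form a $Z^{(s)}$-pair, where
\[
Z^{(s)}=2\Gamma(\bX_{s-1})+2\Gamma(y)+\br{X_s}+\br{X_s'} .
\]
The four terms are bounded in $\LL^2$, uniformly in $s$, by Lemmas~\ref{moment} and~\ref{gamma}. So \eqref{weighted} and the Cauchy--Schwarz inequality give
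\begin{equation}\label{ZH}
\E[Z^{(s)};\,X_s\ne X_s']\le C\|H_s\|_2 .
\end{equation}

Let $\Phi=h((X_j)_{j\in J})$ be as in the definition of $\tau(r)$. Let $\Psi_s(z_1,\ldots,z_s)$ be its mean under $P_y$ given the first $s$ coordinates. Telescoping gives
\[
\E_x\Phi-\E_y\Phi=\sum_{s=1}^{\max J}\E\big[\Psi_s(X_1,\ldots,X_s)-\Psi_s(X_1,\ldots,X_{s-1},X_s')\mid x,y\big].
\]
By Lemma~\ref{local}, the difference inside the expectation is at most
\[
CZ^{(s)}\one_{\{X_s\ne X_s'\}}\sum_{j\in J,\,j\ge s}(j-s+1)^{-\gamma}
\]
in absolute value. This bound does not depend on $h$. Average over $y$, take the supremum over $h$, and average over $x$. By \eqref{ZH},
\begin{equation}\label{tauH}
\tau(r)\le C\sup_{j\ge r}\sum_{s=1}^j(j-s+1)^{-\gamma}\|H_s\|_2 .
\end{equation}
We have $H_s\le C\omega(\bX_{s-1},\tilde\bX_{s-1})\le C(V_s(x)+V_s(y))$, so $\|H_s\|_2\le Cs^{1-\alpha}$. Take $m=2$ and $\max(1,\alpha-1)<\gamma<\alpha-1/2$. Then \eqref{conv} gives $\tau(r)\le Cr^{1-\alpha}$.

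\emph{Covariances and the central limit theorem.} Let $\mathcal P_t=\E[\,\cdot\mid\bX_t]-\E[\,\cdot\mid\bX_{t-1}]$. Let $X_0''$ be a conditionally independent copy of $X_0$ given $\bX_{-1}$. Then $\bX_0$ and $(X_0'',\bX_{-1})$ form a $Z$-pair with $Z=2\Gamma(\bX_{-1})+\br{X_0}+\br{X_0''}\in\LL^2$. If $|h(z)|\le C\br z$, then $|h(z)-h(z')|\le C\delta(z,z')$. So Lemma~\ref{local} yields
\[
\|\mathcal P_0h(X_j)\|_2\le C(j+1)^{-\gamma}\qquad(j\ge0).
\]
The remote past is trivial, so $h(X_j)-\E h(X_j)$ is the orthogonal sum $\sum_{t\le j}\mathcal P_th(X_j)$. For any two such functions $h,h'$, it follows that
\begin{equation}\label{cov}
\sum_{j\in\ZZ}|\mathrm{Cov}(h(X_0),h'(X_j))|\le\sum_{j\ge0}\|\mathcal P_0h(X_j)\|_2\ \sum_{j\ge0}\|\mathcal P_0h'(X_j)\|_2<\infty .
\end{equation}
Hannan's theorem \cite{Han} states that, for a mixing stationary process with trivial remote past, $\sum_j\|\mathcal P_0h(X_j)\|_2<\infty$ implies the central limit theorem with variance $\sigma_h^2$. This completes the proof. \qed

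\subsection{Proof of Theorem~\ref{nn}}
The representation \eqref{net} implies \ref{A4}, so Theorem~\ref{main} applies. Since $m>2$, we may take $\gamma=\alpha-1/2$ in Lemma~\ref{gamma}, and hence in \eqref{tauH}. By \eqref{net},
\[
H_s\le C\Big\|\sum_{i\ge1}W_{s+i-1}(x_i-y_i)\Big\|.
\]
The sequence $(x_i-y_i)$ is centered and stationary, and its covariances are absolutely summable by \eqref{cov}. Hence $\|H_s\|_2^2\le C\sum_{i\ge s}\|W_i\|^2\le Cs^{1-2\alpha}$. Insert this in \eqref{tauH} and use \eqref{conv}. \qed

\subsection{Proof of Theorem~\ref{contr}}
(i) Let $X^0$ vanish up to time $0$ and then follow \eqref{model} with the same innovations as $X$. Minkowski's inequality, conditionally on $\xi_t$, gives $\|X_t^0\|_m\le C+\rho_m\max_{s<t}\|X_s^0\|_m$. So $X^0$ is bounded in $\LL^m$. The bounded sequence $e_t=\|X_t-X_t^0\|_1$ satisfies $e_t\le\sum_i(\E\ell_i)e_{t-i}$ for $t\ge1$. Thus $\limsup e_t\le\rho_1\limsup e_t$, so $e_t\to0$. Hence $X_t^0$ converges in law to $X_0$, and $X_0\in\LL^m$ by Fatou's lemma.

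(ii) Take $m=1$ for the first bound. By \cite[Remark~3.1]{GFC}, $X_t$ is a function of $(\xi_s)_{s\le t}$. Let $\theta_n$ be the $\LL^m$-norm of the change in $X_n$ when $\xi_0$ is replaced by an independent copy. Conditioning on $\xi_n$ gives $\theta_n\le\|\sum_{i\le n}\ell_i\theta_{n-i}\|_m$ for $n\ge1$. By Lemma~\ref{green}, $\theta_n\le C(n+1)^{-\alpha}$. For $j\ge1$,
\[
X_j-\E[X_j\mid\xi_1,\ldots,\xi_j]=\sum_{s\le0}\big(\E[X_j\mid\xi_s,\ldots,\xi_j]-\E[X_j\mid\xi_{s+1},\ldots,\xi_j]\big).
\]
The terms are martingale differences with $\LL^m$-norms at most $\theta_{j-s}$. So the sum has $\LL^m$-norm at most $C(\sum_{n\ge j}\theta_n^m)^{1/m}\le Cj^{1/m-\alpha}$. For $m=1$ this is the triangle inequality, and for $1<m\le2$ it follows from Burkholder's inequality in Hilbert space.

Let $X^*$ be obtained by replacing all of $(\xi_s)_{s\le0}$ by an independent copy. Then $X_j^*$ and $X_j$ have the same conditional mean given $\xi_1,\ldots,\xi_j$. Thus $\|X_j-X_j^*\|_1\le Cj^{1/m-\alpha}$, and \eqref{taucoup} applies. \qed

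\subsection{Proof of Proposition~\ref{sharp}}
(i) Take $X_t=A_{R_t}X_{t-1}+\epsilon_t$ in $\RR$, with standard Gaussian noise. Since $\E|v+\epsilon_0|^m>|v|^m$ for every $v$, a stationary solution in $\LL^m$ would satisfy $\E|X_0|^m>(\sum_k\pi_kA_k^m)\E|X_0|^m$. This is impossible.

In the remaining parts $K=1$.

(ii) Take $f(x)=c_0\sum_ii^{-\alpha}x_i$ with $0<c_0\sum_ii^{-\alpha}<1$, and standard Gaussian noise. Then $X_t=\sum_jG_j\epsilon_{t-j}$, where $G$ is summable and $G_j\ge c_0j^{-\alpha}$ for $j\ge1$. Hence
\[
\tau(r)\ge\E\big|\E[X_r\mid\bX_0]\big|=\Big(\frac2\pi\sum_{j\ge r}G_j^2\Big)^{1/2}\ge cr^{1/2-\alpha}.
\]
Let $x=(0,0,\ldots)$ and $y=(1,1,\ldots)$. Then $\E_xX_t=0$ and $\E_yX_t\ge c_0\sum_{i\ge t}i^{-\alpha}$. Under both laws, $\sum_{r<t\le2r}X_t$ is Gaussian with the same variance, which is at most $Cr$. The two means differ by at least $cr^{2-\alpha}$. This gives the second bound.

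(iii) The theorem of \cite{BHS} states the following. For every $p>2$ there is a transition kernel $q(\cdot\mid\text{past})$ on a finite alphabet $\{1,\ldots,d\}$, bounded away from zero, whose variations belong to $\ell^p$ and which has more than one stationary law. Here the $n$th variation is the largest change of $q$ between pasts that share their $n$ most recent symbols. Take $p=1/(\alpha-1)$. The variations are nonincreasing, so they are $O(n^{1-\alpha})$.

Let $\sigma(z)$ be the first index of a largest coordinate of $z\in\RR^d$, and put
\[
f(x)=\big(\log q(j\mid\sigma(x_1),\sigma(x_2),\ldots)\big)_{j\le d}.
\]
Let $\epsilon_0$ have independent centered Gumbel coordinates. Then $f$ is bounded, \ref{A2} and \ref{A3} hold, and $\sigma(f(x)+\epsilon_0)$ has law $q(\cdot\mid\sigma(x_1),\ldots)$. Given a stationary $q$-chain $(\sigma_t)$, draw the $X_t$ independently, each from the law of $\log q(\cdot\mid\sigma_{t-1},\ldots)+\epsilon_0$ conditioned on $\sigma(X_t)=\sigma_t$. This lifts distinct stationary $q$-chains to distinct stationary solutions.

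(iv) The idea is that a large innovation leaves room, within \ref{A1}, to run a random walk for a long time. The walk detects a weak drift, whose sign is inherited from the walks that followed still larger innovations.

\emph{Step 1: the model.} Let $E=\RR^2$ and $\epsilon_t=(S_t,\zeta_t)$, where $S_t$ is Student with $1.01$ degrees of freedom and $\zeta_t$ is an independent standard Gaussian. We take $f=(0,F)$, so that $X_t=(S_t,Y_t)$. Put
\[
z_k=2^{100k},\qquad u_k=z_k^{0.6},\qquad w_k=z_k^{0.32},\qquad n_k=z_k^{1.02},
\]
and $[v]_w=\max(-w,\min(v,w))$. Choose Lipschitz functions $\chi,\tilde\chi$ with
\[
\one_{[2,3]}\le\tilde\chi\le\one_{[1,4]}\le\chi\le\one_{[1/2,5]}.
\]
For a past $x=((s_i,y_i))_{i\ge1}$, define
\begin{align*}
I_k(x)&=\max_{i\le u_k}\chi(s_i/z_k),\\
h_k(x)&=\Big[\frac8{u_kw_k}\sum_{i\le n_k}[y_i]_{w_k}\max_{u_k/2<l\le u_k}\tilde\chi(s_{i+l}/z_k)\Big]_1,\\
F(x)&=\sum_{k\ge k_0}I_k(x)\prod_{j>k}(1-I_j(x))\,\Big[y_1+\frac{w_k}{u_k}h_{k+1}(x)\Big]_{2w_k}.
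\end{align*}
The weights $I_k\prod_{j>k}(1-I_j)$ add up to at most $1$. If $I_k(x)>0$, then $i^{-1.1}|s_i|\ge z_k^{0.34}/2$ for some $i$. Hence
\begin{equation}\label{Fgrowth}
|F(x)|\le4z_{k_0}^{-0.02}\sum_ii^{-1.1}|s_i|,
\end{equation}
and $\rho_1<1$ for $k_0$ large.

The Lipschitz constant of $F$ in $y_i$ is at most $\one_{\{i=1\}}+C\sup\{z_k^{-1.2}:n_k\ge i\}$. As a function of $s_i$, $F$ varies only on the disjoint intervals $[z_k/2,5z_k]$. On the $k$th interval, the contributions of $I_k$ and $h_k$ to its slope total at most
\[
Cz_k^{-0.68}\one_{\{i\le u_k\}}+Cz_k^{-1.28}\one_{\{i\le2n_k\}}.
\]
Since $u_k^{1.1}=z_k^{0.66}$ and $n_k^{1.1}=z_k^{1.122}$, all Lipschitz coefficients are $O(i^{-1.1})$.

\emph{Step 2: imposing a sign at level $J$.} Define $F^J$ by replacing $I_j$ by $0$ for $j>J$, and $h_{J+1}$ by $1$. This model has finite memory and satisfies \eqref{Fgrowth}. By Theorem~\ref{main} it has a stationary solution, and $\E|Y_0|\le C$ uniformly in $J$. Call a level $k\in[k_0,J]$ regular if both of the following hold.
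\begin{enumerate}[label=(\alph*)]
\item For every $t\in[-2n_k,0]$ with $S_t\in[z_k,4z_k]$, and all $1\le l\le u_k$ and $j>k$,
\[
|Y_t|\le w_k/8,\qquad|\zeta_{t+1}+\cdots+\zeta_{t+l}|\le w_k/8,\qquad I_j(\bX_{t+l-1})=0 .
\]
\item Any $n_k/2$ consecutive times in $[-2n_k,0]$ include some $t$ with $S_t\in[2z_k,3z_k]$.
\end{enumerate}
Note that $Y_t$ is independent of $S_t$. By the inequalities of Markov and Kolmogorov and a union bound, level $k$ is irregular with probability at most
\[
Cn_kz_k^{-1.01}\Big(\frac1{w_k}+\frac{u_k}{w_k^2}+\sum_{j>k}u_jz_j^{-1.01}\Big)+Cn_k\exp(-cz_k^{0.01})\le Cz_k^{-0.03}.
\]

Let $\mathcal E_k$ be the event that $h_k(\bX_t)=1$ for all $t\in[-n_k/2,0]$. By construction, $\mathcal E_{J+1}$ always holds. Suppose that $\mathcal E_{k+1}$ holds and that level $k$ is regular. Let $t$ be as in (a), with $l\le u_k$ and $t+l\le0$. Between times $t$ and $t+l$, only level $k$ contributes to $F^J$, and $h_{k+1}=1$. By induction on $l$, the cutoff $2w_k$ is never reached, and
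\[
Y_{t+l}=Y_t+lw_k/u_k+\zeta_{t+1}+\cdots+\zeta_{t+l}.
\]
This is at least $w_k/4$ when $l>u_k/2$. So at every time in $[-n_k/2,0]$, all terms of the sum defining $h_k$ are nonnegative. By (b), at least $u_k/2$ of them are at least $w_k/4$. Thus $\mathcal E_k$ holds.

By downward induction, for a fixed large $k$ we have $\PP(h_k(\bX_0)=1)\ge3/4$ for every $J\ge k$.

\emph{Step 3: the limit.} The laws of $(X_t,\epsilon_t)_{t\in\ZZ}$ are tight as $J\to\infty$. Any limit point is stationary, has $X_0\in\LL^1$, and has $\epsilon_t$ independent of the past. We have $F^J(\bX_0)=F(\bX_0)$ unless $I_j(\bX_0)>0$ in the original model for some $j\ge J$, and the probability of this tends to $0$. Truncating the past after $n$ coordinates turns $F$ into a continuous function of finitely many variables, with an $\LL^1$ error $O(n^{-0.1})$ that is uniform in $J$. Hence the limit point solves \eqref{model} with $f=(0,F)$. Since $\{h_k=1\}$ is closed, it also satisfies $\PP(h_k(\bX_0)=1)\ge3/4$.

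Finally, $F$ and $h_k$ are odd in $(y_i)$. So $(S_t,-Y_t)$ is a stationary solution with innovations $(S_t,-\zeta_t)$, and for it $h_k=-1$ with probability at least $3/4$. The two laws are different. \qed

\begin{thebibliography}{99}
\bibitem{Bak} Y. Bakhtin. Existence and uniqueness of stationary solution of nonlinear stochastic differential equation with memory. arXiv:math/0201275, 2002.
\bibitem{BDW} J.-M. Bardet, P. Doukhan and O. Wintenberger. Contrast estimation of general locally stationary processes using coupling. arXiv:2005.07397, 2020.
\bibitem{BHS} N. Berger, C. Hoffman and V. Sidoravicius. Non-uniqueness for specifications in $\ell^{2+\epsilon}$. \emph{Ergodic Theory Dynam. Systems} 38, 2018.
\bibitem{BFG} X. Bressaud, R. Fern\'andez and A. Galves. Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electron. J. Probab.} 4, 1999.
\bibitem{DP} J. Dedecker and C. Prieur. Coupling for $\tau$-dependent sequences and applications. \emph{J. Theoret. Probab.} 17, 2004.
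\bibitem{DW} P. Doukhan and O. Wintenberger. Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.} 118, 2008.
\bibitem{GT} C. Gallesco and D. Y. Takahashi. Mixing rates for potentials of non-summable variations. \emph{Ergodic Theory Dynam. Systems} 42, 2022.
\bibitem{GFC} J. G. G\'omez Garc\'ia, J. Fadili and C. Chesneau. Learning CHARME models with neural networks. arXiv:2002.03237, 2020.
\bibitem{Hai} M. Hairer. Ergodicity of stochastic differential equations driven by fractional Brownian motion. \emph{Ann. Probab.} 33, 2005.
\bibitem{Han} E. J. Hannan. Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26, 1973.
\bibitem{JO} A. Johansson and A. \"Oberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.} 10, 2003.
\bibitem{JOP} A. Johansson, A. \"Oberg and M. Pollicott. Unique Bernoulli $g$-measures. \emph{J. Eur. Math. Soc.} 14, 2012.
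\bibitem{SFT} J.-P. Stockis, J. Franke and J. Tadjuidje Kamgaing. On geometric ergodicity of CHARME models. \emph{J. Time Series Anal.} 31, 2010.
\bibitem{Tru} L. Truquet. Strong mixing properties of discrete-valued time series with exogenous covariates. arXiv:2112.03121, 2021.
\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 2005.
\end{thebibliography}

\end{document}
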